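# Simulation and Reachability in Narrow Neural Networks with Curved or Leaky Activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How narrow must a neural network be for its reachability problem to become easy? We show that one input, one output and two nodes per layer already make the problem NP-hard, even with a constant gap, for every *flexible* activation. An activation is flexible if it has a non-affine $C^3$ piece computable in polynomial time, or two adjacent rational linear pieces with different slopes of the same sign. Examples are sigmoid, tanh, softplus, ELU, GELU, SiLU and leaky ReLU.

Hardness follows from a simulation theorem. With any flexible activation, networks of width $d+1$ approximate every scalar function on $[0,1]^d$ that is described by a Boolean circuit, including every ReLU network. The approximation is uniform, and for error $2^{-k}$ it is constructed in time polynomial in $k$ and the circuit size. Weights have polynomially many bits. For monotone activations this width is optimal, and for ReLU itself the theorem is false. We also determine the complexity of reachability at every width for all continuous piecewise linear activations except monotone staircases.

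**Keywords:** neural network verification, computational complexity, deep narrow networks

## 1. Introduction

Neural networks are trusted with decisions in which errors are costly, and formal verification aims to rule such errors out. Its basic task is the reachability problem Reach: given a network and linear constraints on its inputs and outputs, decide whether some permitted input produces a permitted output.

Katz et al. [1] stated that Reach is NP-complete for ReLU networks. Sälzer and Lange [2] repaired both halves of the proof, extended the upper bound to piecewise linear activations, and searched for the simplest networks that remain hard. One hidden layer with one output suffices, and so do three distinct parameter values. Wurm [3] extended NP-hardness to broad classes of non-linear activations.

These reductions use wide layers, so they leave open what happens when the width is bounded. Bournez, Cohen, Cohen and Wurm [4] recently showed that ReLU networks on $[0,1]$ are hard at width four and easy at width one, and left widths two and three open.

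Width two is the critical case. A network that holds an input and an intermediate result has no node left to compute with. If its activation and weight matrices are injective, its hidden layers merely deform the plane, and the input interval remains a curve without self-intersections. Moreover, this curve passes through all the invalid encodings between two Boolean assignments. Such intermediate values caused the flaw repaired in [2], and there is now no room to flag them.

Approximation theory does not overcome these obstacles. Networks with $d$ inputs are known to be universal at width $d+1$ or slightly more, depending on the activation [5, 6, 7], but these results do not give networks of polynomial size. The closest efficient result is due to Vardi, Yehudai and Shamir [8]. They simulate any ReLU network at width $\max\{d+2,10\}$ with small overhead, outside an exceptional set of small probability. They conjecture that going below $d+2$ costs a factor polynomial in the Lipschitz constant. For verification, no exceptional set can be tolerated.

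In Section 3 we show that, for every flexible activation, width $d+1$ suffices to simulate any Boolean circuit describing a scalar function on $[0,1]^d$. The overhead is polynomial, the error can be exponentially small, and there are no exceptional inputs. The network performs an invertible computation, disturbs its state very slightly, and undoes the computation. Only the disturbance survives, and it carries the result.

In Section 4 we deduce that Reach is NP-hard at width two for all flexible activations. We then classify the continuous piecewise linear activations, leaving out only monotone ones that have several sloped pieces, all separated by plateaus. Among the remaining non-affine activations, hardness starts at width three for ReLU and its clipped variants, and at width two for all others. Section 5 lists what remains open.

Several ingredients are borrowed. Treating nodes as registers and linearising the activation follows Kidger and Lyons [6]. Uncomputation goes back to Bennett [9]. Our product gadget is in the spirit of Ben-Or and Cleve [10] and of the approximate two-register programs of Bringmann, Ikenmeyer and Zuiddam [11]. We also use Hénon's invertible extension of a one-dimensional map [12], the sawtooth constructions of Telgarsky [13] and Yarotsky [14], running maxima as in [5], and shifted copies of a computation as in Lu et al. [15].

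## 2. Preliminaries

Let $\sigma:\mathbb R\to\mathbb R$ be continuous. A *$\sigma$-network* is a composition
$$N=A_L\circ\sigma\circ A_{L-1}\circ\dots\circ\sigma\circ A_0,$$
where the $A_i$ are affine maps with rational coefficients written in binary and $\sigma$ acts coordinatewise. It has $L$ hidden layers, and its *width* is the largest size of a hidden layer. There are no skip connections and no hidden identity nodes. We write $|\cdot|$ for the maximum norm and $\Lambda(t)$ for the distance from $t$ to the nearest integer.

A *specification* is a conjunction of non-strict rational linear inequalities. The problem $\mathrm{Reach}(\sigma,w)$ is the following: given a $\sigma$-network $N$ of width at most $w$ and specifications $\varphi_{\rm in},\varphi_{\rm out}$, is there an $x$ such that $\varphi_{\rm in}(x)$ and $\varphi_{\rm out}(N(x))$ hold?

We call the problem *gap-hard* if, for networks with one input and one output, it is NP-hard to distinguish
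$$\min_{x\in[0,1]}N(x)\le 0\qquad\text{from}\qquad \min_{x\in[0,1]}N(x)\ge 1 .$$
This implies NP-hardness with the fixed specifications $0\le x\le 1$ and $y\le 0$, which are simple in the sense of [2].

A *piecewise linear* (PWL) function is, in this paper, continuous with finitely many pieces, rational coefficients and rational breakpoints. For PWL activations, Reach is in NP [2].

**Definition 2.1.** An activation $\sigma$ is *flexible* if it has one of the following properties.

- It has a *bend*: there are rationals $t,a,b$ with $ab>0$, $a\ne b$ and $\sigma(t)\in\mathbb Q$ such that, for small $|u|$, the difference $\sigma(t+u)-\sigma(t)$ equals $au$ if $u\le0$ and $bu$ if $u\ge0$.
- It is *curved*: on some open interval it is $C^3$ and not affine, and its value at a rational point of this interval can be approximated within $2^{-k}$ in time polynomial in $k$ and the length of the point.

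Both properties are local. Leaky ReLU with a rational slope in $(0,1)$ has a bend. Sigmoid, tanh, softplus, ELU, GELU, SiLU and sine are curved. ReLU is not flexible.

## 3. Width $d+1$ suffices for efficient simulation

### 3.1. Gadgets and shears

Fix $\sigma$, let $w\ge2$, and regard the coordinates of $\mathbb R^w$ as registers. A *gadget* is a $\sigma$-network of width at most $w$ with $w$ inputs and $w$ outputs. Rational affine maps are gadgets without hidden layers. Gadgets are closed under composition, since adjacent affine maps can be merged.

We write $[y\leftarrow f]$ for the map that overwrites register $y$ with $f$ and keeps the others, and $[y\mathrel{+}=f]$ for $[y\leftarrow y+f]$. If $f$ does not depend on $y$, the latter map is a *shear*. Its inverse is $[y\mathrel{+}=-f]$.

**Definition 3.1.** A family of finitely described maps from subsets of $\mathbb R^w$ to $\mathbb R^w$ is *realisable* if the following can be done in time polynomial in $w$, $k$ and the length of the description: compute a gadget that differs from the map by at most $2^{-k}$ at all points $p$ of its domain with $|p|\le2^k$.

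**Lemma 3.2.** Let $f_1,\dots,f_q$ come from finitely many fixed realisable families, and let $D\subseteq\mathbb R^w$. Suppose that for each $p_0\in D$ the points $p_i=f_i(p_{i-1})$, including $p_0$, have norm at most $2^k$. Suppose also that $f_{i+1}$ is defined and $2^k$-Lipschitz on the ball of radius $2^{-k}$ around $p_i$. Then a gadget within $2^{-k}$ of $f_q\circ\dots\circ f_1$ on $D$ can be computed in polynomial time.

*Proof.* Realise each $f_i$ within $\eta=2^{-(k+1)(q+1)}$. The errors satisfy $e_{i+1}\le2^ke_i+\eta$ as long as $e_i\le 2^{-k}$. By induction, $e_i\le2^{(k+1)i}\eta\le2^{-k}$. ∎

Call a number *moderate* if it is at most $2^{p(s)}$, where $p$ is a fixed polynomial and $s$ is the size of the data chosen so far, with precision parameters $k$ counted in unary. Lemma 3.2 allows us to compose polynomially many realisable maps whenever the intermediate values and local Lipschitz constants are moderate. Each small parameter below is rational and has a moderate reciprocal.

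In particular, realisable shears $[y\mathrel{+}=f(x)]$ with such bounds can be added. They can be multiplied by constants, by rescaling $y$ before and after. Their argument can be replaced by $\omega x+t$, by changing $x$ before and after. The constants may be any moderate reals that can be approximated in polynomial time.

**Lemma 3.3.**

1. If $\sigma$ has a bend, then $[y\mathrel{+}=|x|]$ and $[y\leftarrow\mathrm{ReLU}(y)]$ are realisable.
2. If $\sigma$ is curved, then $[y\mathrel{+}=x^2]$ is realisable. So is $[y\leftarrow\tau(y)]$, for a fixed Lipschitz function $\tau:[-r,r]\to\mathbb R$ with $r>0$ and $\tau(u)=u+u^2+O(|u|^3)$.

*Proof.* (1) Let $\ell_\alpha(u)=u$ for $u\ge0$ and $\ell_\alpha(u)=\alpha u$ for $u\le 0$, and put $\alpha=a/b$. By scaling a bounded range into a linear piece, one node computes the identity exactly. By scaling it into a neighbourhood of the bend, one node computes $\ell_\alpha$ exactly.

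The inverse $\ell_{1/\alpha}(u)=-\ell_\alpha(-u)/\alpha$ is available too, so we may assume $0<\alpha<1$. The $m$-th iterate of $\ell_\alpha$ differs from ReLU by at most $\alpha^m|u|$, which gives the second map. The sequence
$$y\mathrel{+}=x,\qquad x\leftarrow\ell_\alpha(x),\qquad y\mathrel{+}=-x,\qquad x\leftarrow\ell_{1/\alpha}(x)$$
restores $x$ and adds $(1-\alpha)\min(x,0)$ to $y$. Now use $|x|=x-2\min(x,0)$.

(2) Choose a rational $t$ in the given interval with $\sigma'(t)\sigma''(t)\neq0$. Both derivatives can be approximated in polynomial time by difference quotients, as $\sigma$ is $C^3$. One node passes on a register $z$ by means of
$$\frac{\sigma(t+\varepsilon z)-\sigma(t)}{\varepsilon\sigma'(t)}=z+O(\varepsilon z^2).$$
Put $c=2\sigma'(t)/\sigma''(t)$ and $\tau(u)=(\sigma(t+cu)-\sigma(t))/(c\sigma'(t))$, with $r$ so small that $t\pm cr$ lie in the interval. Then $\tau$ has the stated expansion. Replacing the real constants by rational approximations realises $[y\leftarrow\tau(y)]$ in one layer.

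For $|x|,|y|\le R$ with $R\ge1$ and small $\varepsilon$, the sequence
$$y\leftarrow\varepsilon(x+\varepsilon y),\qquad y\leftarrow\tau(y),\qquad y\leftarrow(y-\varepsilon x)/\varepsilon^2$$
turns $y$ into $y+x^2+O(\varepsilon R^3)$. ∎

Curved activations also let us multiply, without using another register.

**Lemma 3.4.** Let $\sigma$ be curved, and let $f_1,\dots,f_m:\mathbb R^{w-1}\to[-1,1]$ have moderate Lipschitz constants and realisable shears $[y\mathrel{+}=f_i(x)]$. Then $[y\mathrel{+}=\prod_i f_i(x)]$ is realisable, in time polynomial in $m$.

*Proof.* Consider programs made of the instructions $y\mathrel{+}=f_i(x)$, $y\leftarrow\lambda y$ and $y\leftarrow\tau(y)$. They leave $x$ unchanged. Say that a program *adds $f$ within $\delta$* if it maps every $y\in[-4,4]$ to a number within $\delta$ of $y+f(x)$. Negating $y$ before and after gives a program that adds $-f$.

Suppose that we can add $f$ and $g$, both with values in $[-1,1]$, within $\varepsilon^2$. For $|y|\le4$ put
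$$Q_\pm(y)=\pm\tau(\pm\varepsilon y)/\varepsilon=y\pm\varepsilon y^2+O(\varepsilon^2).$$
Run the following program:

1. Multiply $y$ by $4\varepsilon$.
2. Add $f$, add $g$, and apply $Q_+$.
3. Add $-g$ twice and apply $Q_-$.
4. Add $g$ and add $-f$.
5. Divide $y$ by $4\varepsilon$.

If $\varepsilon$ is below a constant depending on $\sigma$, then $|y|\le3$ during steps 2–4, and all arguments of $\tau$ lie in $[-r/2,r/2]$. Starting from $y_0$, the value after step 4 is
$$4\varepsilon y_0+\varepsilon(f+g)^2-\varepsilon(f-g)^2+O(\varepsilon^2)=4\varepsilon(y_0+fg)+O(\varepsilon^2).$$
So the program adds $fg$ within $c_0\varepsilon$, where $c_0$ depends only on $\sigma$.

Apply this along a balanced binary tree of depth $\lceil\log_2m\rceil$. Each level makes six recursive calls and replaces the required error $\delta$ by $(\delta/c_0)^2$. The program therefore has $O(m^3)$ instructions, with constants of $O(m\log(c_0/\delta))$ bits.

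To cover $|y|\le R$, include the constant factor $1/R$ in the product, divide $y$ by $R$ first, and multiply it by $R$ last. A single application of Lemma 3.2 to the whole program finishes the proof. ∎

### 3.2. Waves by backpropagation

Iterating a tent map or a quadratic map creates exponentially many oscillations, but destroys the argument. We need these oscillations in a shear, where both registers survive. We therefore make the iteration invertible, disturb its final state and run it backwards. The backward run multiplies the disturbance by the derivatives along the orbit, just as backpropagation does.

**Lemma 3.5.** If $\sigma$ is flexible, then $[y\mathrel{+}=\sin x]$ is realisable.

*Proof.* We use one construction with two choices of functions:

- (a) $T(u)=2|u|-1$ and $\psi(u)=1-|u|$;
- (b) $T(u)=2u^2-1$ and $\psi(u)=1$.

In both cases $T$ maps $[-1,1]$ to itself. On $[-2,2]$, the map $T$ is $8$-Lipschitz, and $\psi$ is $1$-Lipschitz with $|\psi|\le1$. Define
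$$H(u,v)=(T(u)-\varepsilon v,\;u),\qquad S(u,v)=(u,\;v+\varepsilon^m\psi(u)),\qquad B=H^{-m}\circ S\circ H^m .$$
Since $H^{-1}(u,v)=(v,(T(v)-u)/\varepsilon)$, the map $B$ consists of affine maps and $2m+1$ shears by multiples of $T$ or $\psi$.

Let $|x|\le1$ and $|y|\le R$, where $R\ge2$. Put $x_{-1}=y$, $x_0=x$ and $x_{i+1}=T(x_i)-\varepsilon x_{i-1}$. The forward run visits the states $(x_i,x_{i-1})$. Substitution into $H^{-1}$ shows that the backward run visits
$$(x_i+\varepsilon^{i+1}D_{i+1},\;\;x_{i-1}+\varepsilon^iD_i),\qquad i=m,\dots,0,$$
where
$$D_{m+1}=0,\qquad D_m=\psi(x_m),\qquad D_i=s_iD_{i+1}-\varepsilon D_{i+2}.$$
Here $s_i$ is the difference quotient of $T$ between $x_i$ and $x_i+\varepsilon^{i+1}D_{i+1}$, or a one-sided derivative if these points coincide.

Let $u_i=T^i(x)$, and choose $\varepsilon$ so small that $\eta=2\cdot9^mR\varepsilon\le1$. Forward induction gives $|x_i-u_i|\le9^iR\varepsilon$. Backward induction then shows that both points defining $s_i$ are within $\eta$ of $u_i$, that $|s_i|\le8$, and that $|D_i|\le9^{m-i}$. Thus all intermediate values are moderate. Unrolling the recurrence gives
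$$B(x,y)=\bigl(x,\;y+\psi(u_m)\,s_0\cdots s_{m-1}\bigr)\quad\text{up to an error }2^{O(m)}\eta. \tag{1}$$

*From absolute values to squares.* Suppose that $\sigma$ has a bend, and take choice (a), which Lemma 3.3 permits. The function
$$W(x)=2^{-m}\,(T^m)'(x)\,\psi(T^m(x)),$$
set to zero at the breakpoints of $T^m$, is a continuous triangle wave on $[-1,1]$ of amplitude $1$ and period $2^{2-m}$.

If $|u_i|>\eta$ for all $i<m$, then $s_i=T'(u_i)$, and the term added in (1) equals $2^mW(x)$. Otherwise $\psi(u_m)\le2^m\eta$, because $T(0)=-1$ and $T(\pm1)=1$. Then both this term and $2^mW(x)$ have modulus at most $2^{O(m)}\eta$. So $B$ approximates $[y\mathrel{+}=2^mW(x)]$ uniformly.

Affine changes now realise $[y\mathrel{+}=\Lambda(x)]$. The identity
$$t-t^2=\tfrac12\sum_{j\ge0}4^{-j}\Lambda(2^jt)\qquad(0\le t\le1)$$
from [14], truncated and rescaled, then realises $[y\mathrel{+}=x^2]$.

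*From squares to sines.* The quadratic shear is now available for every flexible $\sigma$, so we may take choice (b). Here $|s_i-T'(u_i)|\le4\eta$, so by (1) the map $B$ approximates $[y\mathrel{+}=(T^m)'(x)]$ within $2^{O(m)}\eta$. For $m\ge2$ we have $T^m(x)=\cos(2^m\arcsin x)$. Hence, for $|z|\le 2^k\le2^{m-1}$,
$$-2^{-m}(T^m)'(2^{-m}z)=\frac{\sin(2^m\arcsin(2^{-m}z))}{\sqrt{1-4^{-m}z^2}}=\sin z+O(8^k4^{-m}).$$
Choose first $m=O(k)$ and then $\varepsilon$, and rescale both registers. ∎

It follows that shears by trigonometric polynomials with polynomially many terms and moderate coefficients and frequencies are realisable. We use the following ones.

**Lemma 3.6.** Let $I$ be an arc of $\mathbb R/\mathbb Z$ with rational endpoints, and let $0<\gamma,\rho<\frac12$. There is a $1$-periodic trigonometric polynomial $\chi:\mathbb R\to[0,1]$, of degree polynomial in $1/\gamma$ and $\log(1/\rho)$, such that
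$$|\chi-\mathbf 1_I|\le\rho\quad\text{and}\quad|\chi'|\le\rho$$
at all points at distance at least $\gamma$ from the endpoints of $I$. Its coefficients can be approximated in polynomial time.

*Proof.* Let $\Phi(t)=4^m\binom{2m}{m}^{-1}\cos^{2m}(\pi t)$. Its integral over a period is $1$, and $\Phi(t)\le(2m+1)(1-4\gamma^2)^m$ whenever $\Lambda(t)\ge\gamma$. Choose $m$ so that this bound is at most $\rho$, and let $\chi=\Phi*\mathbf 1_I$. The first estimate follows directly. The second follows from $\chi'(t)=\Phi(t-a)-\Phi(t-b)$ for $I=[a,b]$. The coefficients are products of the explicit Fourier coefficients of $\Phi$ and $\mathbf 1_I$. ∎

We call $\chi$ the *detector* of $I$ with *margin* $\gamma$ and *error* $\rho$.

### 3.3. Evaluating a circuit and forgetting the computation

For the rest of Section 3, let $\sigma$ be flexible and $w=d+1$. The registers are $x_1,\dots,x_d,y$.

**Definition 3.7.** Let $C$ be a Boolean circuit that maps the binary representation of a point $z\in(2^{-n}\mathbb Z\cap[0,1])^d$ to a binary fraction $C(z)\in[0,1)$. It *describes* $F:[0,1]^d\to[0,1]$ *to precision $k$* if $|F(x)-C(z)|\le2^{-k}$ whenever $|x-z|\le2^{-n}$.

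Fix such $C$, $F$ and $k$. No continuous function reads the digits of every real number correctly, so we use several shifted grids. Put $n'=n+2$, $K=2dn'+1$ and $\gamma=1/(8K)$. For $0\le j<K$, $1\le i\le d$ and $0\le l<n'$ let
$$t_{ji}=\frac{x_i}{2}+\frac jK,\qquad \theta_{jil}=2^{l+1}t_{ji}.$$
Call the shift $j$ *admissible* for $x$ if $\Lambda(\theta_{jil})\ge\gamma$ for all $i,l$. Call it *safe* if $\Lambda(\theta_{jil})\ge3\gamma$ for all $i,l$.

Every $x$ has a safe shift. Indeed, $K$ is odd, so for fixed $i,l$ the $K$ numbers $\theta_{jil}$ are spaced $1/K$ apart modulo $1$. Each of the $dn'<K$ pairs $(i,l)$ therefore excludes at most one $j$.

**Lemma 3.8.** For each $j$ there is a function $G_j:\mathbb R^d\to\mathbb R$ such that:

1. the values and the Lipschitz constant of $G_j$ are bounded by a moderate $\Theta\ge1$;
2. the shear $[y\mathrel{+}=G_j(x)]$ is realisable;
3. $|G_j(x)-F(x)|\le2^{1-k}$ whenever $x\in[0,1]^d$ and $j$ is admissible for $x$.

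*Proof.* The first $n'$ binary digits of the fractional part of $t_{ji}$ confine $x_i\in[0,1]$ to an interval of length at most $2^{-n-1}$. So from these $dn'$ digits a circuit of polynomial size computes $C(z)$ for a grid point $z$ with $|x-z|\le2^{-n}$.

Write this circuit with binary NAND gates. Number its nodes $1,\dots,s$ in topological order, inputs first. Let $p_1,p_2,\dots$ be the gates carrying the output digits.

*Reading digits.* Let $\chi$ be the detector of $[\frac12,1]$ with margin $\gamma/2$ and with error $\rho$ so small that
$$\mu:=8s\cdot8^s\,2^{n'}\rho\le2^{-k-2}.$$
Define $\mathit{read}_p(u)=\chi(8^{-p-1}u+\frac1{12})$. Consider a number of the form
$$u=u_0+\sum_{q=1}^s a_q8^q,\qquad |u_0|\le2,\quad a_q\in\{0,2,4\}. \tag{2}$$
Modulo $1$, the number $8^{-p-1}u$ lies in $a_p/8+[-\frac1{32},\frac1{14}]$. After adding $\frac1{12}$, it has distance at least $\frac1{20}>\gamma/2$ from $\frac12\mathbb Z$, and it lies in $[\frac12,1]$ exactly if $a_p=4$. So $\mathit{read}_p(u)$ is within $\rho$ of the truth value of $a_p=4$, and $|\mathit{read}_p'(u)|\le\rho$.

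*The computation.* Let $h$ be the composition of the following shears, at most $2s$ in number. First, for each input node $p$, standing for digit $l+1$ of $t_{ji}$, perform
$$y\mathrel{+}=4\cdot8^p\,\chi(2^lt_{ji}).$$
Then, for each gate $p$ with predecessors $q,q'$, perform
$$x_1\mathrel{+}=2\cdot8^p\bigl(\mathit{read}_q(y)+\mathit{read}_{q'}(y)\bigr),\qquad y\mathrel{+}=4\cdot8^p\bigl(1-\mathit{read}_p(x_1)\bigr).$$

Both $h$ and $h^{-1}$ are realisable by Lemma 3.5. All shears involved are given by trigonometric polynomials, so by the chain rule the first and second derivatives of $h$ and $h^{-1}$ have moderate bounds on all of $\mathbb R^{d+1}$. Let $e_y$ be the unit vector of register $y$, and put
$$v(u)=\sum_l2^{-l}\bigl(1-\mathit{read}_{p_l}(u)\bigr),\qquad V(\xi)=v\bigl(h(\xi)_1\bigr)\,Dh(\xi)^{-1}e_y .$$
Let $G_j(x)$ be the $y$-component of $V(x,0)$. The values and the Lipschitz constant of $V$ are moderate, which proves claim 1.

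*Forgetting the computation.* Consider the sequence
$$y\leftarrow\varepsilon y,\qquad h,\qquad y\mathrel{+}=\varepsilon v(x_1),\qquad h^{-1},\qquad y\leftarrow y/\varepsilon .$$
By Taylor's theorem, the three middle steps send $\xi=(x,\varepsilon y)$ to $\xi+\varepsilon V(\xi)+O(\Theta\varepsilon^2)$, for a moderate $\Theta$ independent of $\varepsilon$. The whole sequence therefore sends $(x,y)$ to
$$(x,\;y+G_j(x))+O\bigl(\Theta\varepsilon(1+|y|)\bigr).$$
This holds for every $x$, admissible or not, and proves claim 2.

*Correctness.* Let $j$ be admissible for $x\in[0,1]^d$, and follow $h$ from the point $(x,0)$. Each $2^lt_{ji}$ has distance at least $\gamma/2$ from $\frac12\mathbb Z$, so the input digits are detected within $\rho$.

By induction over the shears, both $x_1$ and $y$ always have the form (2). Once node $p$ has been processed, digit $p$ of $y$ is four times its truth value. If $p$ is a gate, digit $p$ of $x_1$ is twice the sum of the truth values of its predecessors. For the inductive step, note that each shear adds the intended amount up to $4\cdot8^s\rho$. These errors sum to at most $\mu\le1$ and are absorbed into $u_0$. Consequently $|v(h(x,0)_1)-C(z)|\le\rho$.

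Along this run, the Jacobian of each shear and its inverse differ from the identity by at most $4\cdot8^s2^{n'}\rho=\mu/(2s)$ in operator norm. Hence $Dh(x,0)^{-1}$ differs from the identity by at most $e^\mu-1\le2\mu$. Since $|v|\le1$, we get $|G_j(x)-C(z)|\le2\mu+\rho\le2^{-k}$, which proves claim 3. ∎

### 3.4. Removing the exceptional inputs

For an inadmissible shift, $G_j(x)$ may be exponentially far from $F(x)$. It remains to suppress these values.

**Theorem 3.9.** Let $\sigma$ be flexible. Given $k$ and a circuit $C$ that describes $F:[0,1]^d\to[0,1]$ to precision $k$, one can compute, in time polynomial in $k$ and the size of $C$, a $\sigma$-network $N$ of width at most $d+1$ such that
$$|N(x)-F(x)|\le2^{2-k}\qquad\text{for all }x\in[0,1]^d.$$

*Proof.* Let $\beta$ be the detector of $[-2\gamma,2\gamma]$ with margin $\gamma$ and error $\rho'=2^{-k}/(6K\Theta)$. Put $\beta_{jil}(x)=\beta(\theta_{jil})$. If $j$ is safe, all $\beta_{jil}$ are at most $\rho'$. If $j$ is inadmissible, one of them is at least $1-\rho'$. The network starts in the state $(x,0)$ and finally outputs $y$.

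*Suppose that $\sigma$ has a bend.* Put
$$E_j=G_j-2\Theta\sum_{i,l}\beta_{jil}.$$
If $j$ is inadmissible, then $E_j\le0\le F$. If $j$ is admissible, then $E_j\le F+2^{1-k}$. If $j$ is safe, then also $E_j\ge F-2^{1-k}-K\Theta\rho'$. Since a safe shift exists, $\max(0,E_0,\dots,E_{K-1})$ is within $3\cdot2^{-k}$ of $F$. We compute this maximum by performing, for each $j$,
$$y\mathrel{+}=-E_j(x),\qquad y\leftarrow\mathrm{ReLU}(y),\qquad y\mathrel{+}=E_j(x).$$
These maps are realisable by Lemmas 3.3, 3.5 and 3.8.

*Suppose that $\sigma$ is curved.* Put
$$b_j=\prod_{i,l}(1-\beta_{jil}),\qquad c_j=b_j\prod_{j'<j}(1-b_{j'}).$$
The $c_j$ are non-negative, and $c_j\le\rho'$ for inadmissible $j$. Since a safe shift exists,
$$1-dn'\rho'\;\le\;1-\prod_j(1-b_j)\;=\;\sum_jc_j\;\le\;1.$$
Therefore
$$\Bigl|\sum_jc_jG_j-F\Bigr|\le2^{1-k}+K(\Theta+1)\rho'+dn'\rho'\le3\cdot2^{-k}.$$
One application of Lemma 3.4 realises the shears by $b_j$, and hence those by $1-b_j$. A second realises the shears by $c_jG_j/\Theta$. Scale these by $\Theta$ and add them.

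In both cases, Lemma 3.2 yields the network with a further error of at most $2^{-k}$. ∎

**Corollary 3.10.** Let $\sigma$ be flexible. Let $\tilde\sigma$ be any Lipschitz activation that can be approximated in polynomial time on $\mathbb Q$, for example ReLU. Given $k$ in unary and a $\tilde\sigma$-network $M$ of any width with $d$ inputs and one output, one can compute in polynomial time a $\sigma$-network of width at most $d+1$ that is within $2^{-k}$ of $M$ on all of $[0,1]^d$.

*Proof.* The values and the Lipschitz constant of $M$ on the cube are moderate, and $M$ can be evaluated to any precision in polynomial time by rounding after each layer. After rescaling its values into $[0,1]$, we can therefore construct a describing circuit of any precision in polynomial time. Apply Theorem 3.9 and scale back. ∎

For monotone $\sigma$, no depth compensates for a smaller width. The reason is the topological obstruction of Johnson [16]. After an arbitrarily small perturbation of $\sigma$ and the weights, a network of width $d$ is an affine function of an injective continuous map $\mathbb R^d\to\mathbb R^d$. Such a map is open, so the network attains its maximum over the cube on the boundary. This property passes to uniform limits and excludes every function with a bump in the interior.

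## 4. NP-hardness starts at width two

### 4.1. Flexible activations

Uniform approximation preserves minima, so no further discretisation gadget is needed.

**Theorem 4.1.** For every flexible $\sigma$, the problem $\mathrm{Reach}(\sigma,2)$ is gap-hard.

*Proof.* Take a 3SAT formula with $m$ variables. For $0\le i<2^m$, let $F(i/2^m)=0$ if the binary digits of $i$ satisfy the formula, and $F(i/2^m)=1$ otherwise. Put $F(1)=1$ and interpolate linearly.

The function $F$ is $2^m$-Lipschitz and can be evaluated in polynomial time, so a circuit describing it to precision $4$ can be constructed in polynomial time. Theorem 3.9 with $d=1$ gives a network $N$ of width at most two with $|N-F|\le\frac14$. If the formula is satisfiable, the minimum of $2N-\frac12$ on $[0,1]$ is at most $0$. Otherwise it is at least $1$. ∎

Suppose that $\sigma$ is also monotone, Lipschitz and approximable in polynomial time on $\mathbb Q$, as sigmoid and tanh are. Then a network of width one with one input is monotone, and the gap problem is decided by approximating $N(0)$ and $N(1)$. So for these activations width two is the exact threshold, unless P = NP.

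### 4.2. Piecewise linear activations

Call a maximal linear piece of a PWL function *sloped* if it is not constant. A *ramp* is a PWL function with at most one sloped piece, such as ReLU, ReLU6 or hard tanh. A *staircase* is a monotone PWL function with at least two sloped pieces, no two of which are adjacent. Every other PWL function has a bend or is not monotone.

The remaining hardness results have a direct proof. As in [4], an expanding map confines the relevant inputs to a neighbourhood of a Cantor set.

**Lemma 4.2.** Let $\sigma$ be PWL. If $\sigma$ is not monotone, then $\mathrm{Reach}(\sigma,2)$ is gap-hard. If $\sigma$ is a non-affine ramp, then $\mathrm{Reach}(\sigma,3)$ is gap-hard.

*Proof.* Call a PWL function $U$ a *valley* if on $[0,1]$ it falls linearly from $U(0)=1$ to $0$, stays at $0$ on a possibly degenerate interval, and rises linearly to $U(1)=1$. We first show that ReLU and some valley can be applied to either of two registers while the other is kept. A sloped piece provides the identity on bounded ranges.

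A non-affine ramp has a sloped piece next to a constant one, which provides ReLU. The valley $|2u-1|=2\,\mathrm{ReLU}(2u-1)-(2u-1)$ is computed with the help of the third node.

A non-monotone $\sigma$ has two pieces with slopes of opposite sign and at most a constant piece between them. So affine changes of argument and value turn $\sigma$ into a valley. If the constant piece is present, it provides ReLU as before. Otherwise we obtain $\ell_\alpha$ for some $-1\le\alpha<0$, by the scaling and reflection used in Lemma 3.3. The map $u\mapsto\ell_\alpha(u+R/2)-R/2$ fixes all $u\ge0$ and sends $[-R,0]$ into $[-R/2,0]$. Repeating this with $R/2,R/4,\dots$ realises ReLU.

In all cases $\mathit{clamp}(u)=\min(1,\max(0,u))$ is realisable. Fix $z_0<z_*<z_1$ in $(0,1)$ with $U(z_0)=U(z_1)=\frac12$ and $U(z_*)=0$.

Let positive integers $a_1,\dots,a_m,b$ form an instance of Subset Sum, and let $M\ge2$. Start with $x\in[0,1]$ and $y=0$, and perform for $i=1,\dots,m$
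$$y\mathrel{+}=a_i\frac{x-z_0}{z_1-z_0},\qquad x\leftarrow\mathit{clamp}\bigl(\tfrac12+M(U(x)-\tfrac12)\bigr).$$
Output $U(x)+U(\mathit{clamp}(z_*+2(y-b)))$.

If $x$ ever lies in $\{0,1\}$, it stays in this set, and the output is at least $1$. Otherwise each round starts with $|U(x)-\frac12|<1/(2M)$. Both slopes of the valley have modulus at least $1$, so $x$ is then within $1/(2M)$ of $z_0$ or $z_1$. The final $y$ is thus within
$$\eta=\frac{\sum_ia_i}{2M(z_1-z_0)}$$
of the corresponding subset sum. Choose $M$ so that $2\eta\,\mathrm{Lip}(U)\le\frac14$. If no subset sums to $b$, then $|y-b|\ge\frac12$, and the output is again at least $1$.

If some subset sums to $b$, start from the final value $x=z_*$ and choose preimages backwards. Take the preimage near $z_1$ for members of the subset and the one near $z_0$ otherwise. This gives an input with output at most $\frac14$. Realising the program within $\frac18$ and rescaling the output completes the reduction. ∎

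Ramps behave differently at width two. Such a network can have exponentially many linear pieces [13], but their images overlap heavily.

**Lemma 4.3.** If $\sigma$ is a ramp, then $\mathrm{Reach}(\sigma,2)$ is in P, for arbitrary input and output dimensions and arbitrary specifications.

*Proof.* A ramp is a composition of affine maps and at most two ReLUs. Between an initial affine map into $\mathbb R^2$ and the output map, the network is therefore a sequence of $O(L)$ steps. Each step is an affine map of the plane or the *cut* $(u,v)\mapsto(\mathrm{ReLU}(u),v)$.

We maintain the exact reachable set as the union of two parts:

- an affine image $A(\Pi)$ of a polyhedron $\Pi$ in the input space, given by inequalities;
- finitely many lines, each carrying a list of pairwise disjoint closed intervals, possibly degenerate or unbounded.

Initially $\Pi$ is given by $\varphi_{\rm in}$ and there are no lines. An affine step is applied to all these objects. If a line collapses to a point, we replace it by the horizontal line through that point. Intersecting intervals on a line are always merged.

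A cut adds the axis $u=0$ as a new line. The part of $A(\Pi)$ with $u\le0$ is mapped to an interval on the axis, possibly empty, which two linear programs determine. The remaining part is obtained by adding the inequality $u\ge0$ to $\Pi$. Intervals in $u\ge0$ stay, and the other intervals in $u\le0$ are projected onto the axis. An interval with points strictly on both sides is split first.

By disjointness, at most one interval per line is split. There are $O(L)$ lines, so each step adds $O(L)$ intervals, and their number remains $O(L^2)$.

All numbers have polynomial length. Each line is given by a base point and a direction, which arise from constant vectors through a sequence of the given affine maps or their linear parts. Each endpoint is created as the optimum of a linear program of polynomial size or as the intersection of a line with the axis. Afterwards it is only passed through the remaining steps.

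Finally, we test $A(\Pi)$ and each interval against $\varphi_{\rm out}$ by linear programming. ∎

**Theorem 4.4.** Let $\sigma$ be a continuous PWL activation that is not a staircase. The complexity of $\mathrm{Reach}(\sigma,w)$ is as follows, and all NP-complete cases are gap-hard.

| $\sigma$ | $w=1$ | $w=2$ | $w\ge3$ |
|---|---|---|---|
| affine | P | P | P |
| non-affine ramp | P | P | NP-complete |
| any other | P | NP-complete | NP-complete |

*Proof.* The first row is linear programming. At width one, two linear programs give the range of the first pre-activation. The image of an interval under a PWL function is an interval, which is computed from the endpoints, the breakpoints and the outer slopes. Propagating it through the network gives the first column.

Lemma 4.3 gives the remaining polynomial case. Hardness follows from Theorem 4.1 and Lemma 4.2, and membership in NP from [2]. ∎

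The same geometry shows, without any complexity assumption, that Theorem 3.9 fails for ReLU.

**Corollary 4.5.** Let $\sigma$ be a ramp, let $m\ge1$, and put $F_m(x)=x/2+\Lambda(2^mx)$. Every $\sigma$-network of width two that is within $2^{-m-3}$ of $F_m$ on $[0,1]$ has $\Omega(2^{m/2})$ layers.

*Proof.* Follow the state in the proof of Lemma 4.3 as a function of $x\in[0,1]$. At every step this curve lies on $O(L)$ lines, because $A(\Pi)$ is now a segment. Only a cut creates new breakpoints of the curve, and only where one of these lines crosses the axis. So the final state takes $O(L^2)$ distinct values at its breakpoints, and the same holds for the output.

On each of the $2^m$ periods of $\Lambda(2^mx)$, the network attains its maximum only in the interior, and hence at a breakpoint. These maxima are pairwise distinct, since the peak values of $F_m$ are $2^{-m-1}$ apart. Thus $2^m=O(L^2)$. ∎

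## 5. Conclusion and outlook

For a flexible activation, one node beyond the input dimension suffices to reproduce any scalar ReLU network on the unit cube, uniformly and with polynomial overhead. Bounding the width therefore does not make verification easier unless the bound is one. The tractability of ReLU networks at width two rests on the constant half of the activation, and it is lost under any leak with rational slope in $(0,1)$, however small.

Our classification leaves out staircases, of which the soft-threshold function is the best known. Their plateaus destroy information, so our uncomputation does not apply to them directly. Their several sloped pieces can multiply the number of lines, so the argument of Lemma 4.3 does not apply either. We do not know the complexity of width two for the soft-threshold function.

For curved activations we prove hardness only, and make no claim that exact reachability is in NP. Our networks also use exponentially large and small weights, and we have not tried to reduce the degree of the polynomial overhead. Since three parameter values suffice for hardness at unbounded width [2], it is natural to ask for which activations a fixed finite set of parameters suffices at width two.

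## References

[1] G. Katz, C. Barrett, D. Dill, K. Julian, M. Kochenderfer. Reluplex: An efficient SMT solver for verifying deep neural networks. CAV 2017.

[2] M. Sälzer, M. Lange. Reachability in simple neural networks. *Fundamenta Informaticae* 189(3–4), 2022.

[3] A. Wurm. Complexity of reachability problems in neural networks. RP 2023.

[4] O. Bournez, J. Cohen, L. Cohen, A. Wurm. Fractal gadgets for neural networks: The complexity of the narrow regime. arXiv:2610.06092, 2026.

[5] B. Hanin, M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

[6] P. Kidger, T. Lyons. Universal approximation with deep narrow networks. COLT 2020.

[7] L. Li, Y. Duan, G. Ji, Y. Cai. Minimum width of leaky-ReLU neural networks for uniform universal approximation. ICML 2023.

[8] G. Vardi, G. Yehudai, O. Shamir. Width is less important than depth in ReLU neural networks. COLT 2022.

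[9] C. H. Bennett. Logical reversibility of computation. *IBM Journal of Research and Development* 17(6), 1973.

[10] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM Journal on Computing* 21(1), 1992.

[11] K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. *Journal of the ACM* 65(5), 2018.

[12] M. Hénon. A two-dimensional mapping with a strange attractor. *Communications in Mathematical Physics* 50, 1976.

[13] M. Telgarsky. Benefits of depth in neural networks. COLT 2016.

[14] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

[15] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM Journal on Mathematical Analysis* 53(5), 2021.

[16] J. Johnson. Deep, skinny neural networks are not universal approximators. ICLR 2019.
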